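# A Single Noisy Spiking Neuron is a Universal Approximator in Real Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that one noisy spiking neuron, without hidden units, can approximate every continuous causal rule for turning input spike trains into an output spike train. In particular it can replace a whole network of noisy spiking neurons without loss of time, and it approximates any continuous function in temporal coding with a single spike. This holds for every escape rate of subexponential growth, but not for a noise-free neuron. Among log-concave escape rates it fails exactly for those that are essentially exponential. Jitter of the input spikes restores universality in temporal coding in these cases too, with a number of synapses that is polynomial in the precision.

## 1 Introduction and Definitions

In [Maass, 1997] it is shown that networks of noisy spiking neurons with one hidden layer approximate all continuous functions in temporal coding. It is also shown that a single such neuron can do the work of linearly many sigmoidal units. Noise appears there as an obstacle, to be overcome by large weights. We ask what a single noisy neuron can compute if its synapses are unrestricted. It turns out that hidden neurons are not needed at all, and that the noise is the reason.

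Fix a time horizon $H$ and a refractory period $\tau>0$. A *spike train* is a subset of $[0,H]$ whose elements are at least $\tau$ apart.

All synapses share one *response function* $h$. We assume only that $h$ is continuous, vanishes on $(-\infty,0]$, and does not vanish identically on any interval $(0,d)$. A synapse has a *weight* $w\in\mathbf R$ and a *delay* $d\ge0$. As in [Natschläger & Ruf, 1998], two neurons may be joined by several synapses. The synapses from neuron $i$ to neuron $v$ add up to a *kernel* $f_i(u)=\sum w\,h(u-d)$. If $F_i$ is the spike train of neuron $i$, the *potential* of $v$ is

$$P(t)=\sum_i\sum_{s\in F_i}f_i(t-s).$$

Alternatively one may view $f_i$ as the response function of a single synapse. The general definition in [Maass, 1997] permits this, although the constructions there do not use it.

A *noise-free* neuron with threshold $\theta$ emits its first spike as soon as $P(t)\ge\theta$. A *noisy* neuron is silent for time $\tau$ after each spike, and otherwise fires with hazard (instantaneous rate)

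$$r\bigl(P(t)-\theta+\alpha(t)\bigr).$$

Here $\alpha$ is an arbitrary measurable perturbation with $|\alpha|\le B$, which may depend on the past. It covers bounded noise in potential and threshold, as well as bounded relative refractoriness. The *escape rate* $r:\mathbf R\to[0,\infty)$ is continuous and non-decreasing, with $r(-\infty)=0$ and $r(\infty)=\infty$. This is the usual way [Plesser & Gerstner, 2000] of making the stochastic firing in [Maass, 1997] precise. Such neurons are also studied as generalized linear models [Paninski, 2004] and as nonlinear Hawkes processes [Brémaud & Massoulié, 1996].

We call a log-concave $r$ *essentially exponential* if, for some $\beta>0$, the right derivative of $\log r$ equals $\beta+O(1/u)$ as $u\to\infty$. Examples are $e^{\beta u}$ and $\max(u,0)^p e^{\beta u}$. We call the noise *admissible* if one of the following holds:

1. $\log r(u)=o(u)$ as $u\to\infty$, and $B$ is arbitrary.
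2. $r$ is log-concave but not essentially exponential, and $B=0$.

The first case includes the rectified linear rate, all power laws, and $\log(1+e^u)$. Throughout, $h$, $r$ and $B$ are given. Only synapses and thresholds are at our disposal.

## 2 Real-Time Simulation of Spiking Networks by a Single Noisy Neuron

Known universality theorems for spiking neurons use networks that grow with the task. This is so for temporal coding [Maass, 1997], [Singh et al., 2023], [Neuman et al., 2025] and for computations on spike trains [Maass et al., 2002], [Hundrieser et al., 2025]. Similarly, the classical approximation of nonlinear filters uses many filters and nonlinearities in parallel [Korenberg, 1991]. A single unit can imitate a network by evaluating its gates one after another and storing the results in feedback lines [Stelzer et al., 2021], [Cai et al., 2026], [Magen et al., 2026]. The number of steps then grows with the network. Our neuron produces no intermediate results. It emits just the required spikes, at the required times.

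Consider $n$ input neurons and $k$ output neurons, and let $\mathcal A$ be the set of $(n+k)$-tuples of spike trains. The *distance* of two tuples is the largest displacement of corresponding spikes, or $\infty$ if some spike count differs. Thus $\mathcal A$ is a finite disjoint union of compact polytopes. The *history* $a(t)\in\mathcal A$ lists, for each neuron, the ages $t-s$ of its spikes $s<t$.

A *firing rule* is any continuous function $\Lambda:\mathcal A\to[0,\infty)$ that vanishes on the empty history. A neuron that obeys the rule fires with hazard $\Lambda(a(t))$ outside its refractory periods. If one input is a *reference neuron*, which fires only at time $0$, then the condition on the empty history is no restriction, and the rule may also depend on $t$.

**Theorem 2.1** *Let the noise be admissible. For any $k$ firing rules and any $\varepsilon>0$ there is a network of $k$ noisy spiking neurons, without hidden neurons, that has the following property. For all input spike trains and all perturbations $\alpha$, its output can be coupled with the output of the rules so that their distance is at most $\varepsilon$ with probability at least $1-\varepsilon$. Each neuron receives synapses only from the neurons on which its rule depends.*

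The proof is given in the Appendix. Its starting point is that a noisy neuron responds to the time integral of its hazard. Divide the possible ages of spikes into short bins. On each bin let the kernel oscillate rapidly, with rationally independent frequencies for different bins. If the spikes currently occupy the set $S$ of bins, the hazard averages over a short time to

$$\mathbf E\; r\Bigl(\sum_{j\in S}Y_j-\theta\Bigr),\tag{1}$$

whatever the exact spike times are. The $Y_j$ are independent random variables whose laws we can choose freely. Averaging a nonlinearity over a fast oscillation is the idea of dither in control theory [Zames & Shneydor, 1976].

The main step is to show that (1) approximates *every* nonnegative function of $S$ that vanishes at $\emptyset$. We give $Y_j$ one value for each set $T\ni j$. The values are chosen so that the sum in (1) hits a prescribed level only if all $j\in S$ select $T=S$. Smaller sums have too small a hazard to matter, and larger sums are too rare.

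**Theorem 2.2** *Let $\mathcal N$ be any finite, possibly recurrent, network of noisy spiking neurons with $k$ output neurons, arbitrary escape rates and $\alpha=0$. Then $\mathcal N$ is approximated in the sense of Theorem 2.1 by $k$ neurons with admissible noise, which receive the inputs of $\mathcal N$, a reference spike, and their own outputs.*

## 3 Universal Approximation Property of a Single Spike in Temporal Coding

We use the coding of [Maass, 1997], in which inputs and outputs have the same scale $\gamma>0$ so that modules can be composed. A reference neuron fires at time $0$. The value $x_i\in[0,1]$ is encoded by one spike of input neuron $i$ at time $\gamma-\gamma x_i$. The output is $y$ if the first spike of the neuron occurs at time $2\gamma-\gamma y$. We take $H=3\gamma$.

**Theorem 3.1** *Let the noise be admissible, let $F:[0,1]^n\to[0,1]$ be continuous, and let $\gamma>0$ and $0<\varepsilon,\delta<1$. There is a single noisy spiking neuron, without feedback, such that for every $x\in[0,1]^n$, with probability at least $1-\delta$, it fires exactly once and its output is within $\varepsilon$ of $F(x)$.*

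**Proof:** Let $b\ge0$ be a continuous function with support in $(0,\min(\tau,\gamma\varepsilon/2))$ and integral at least $\log(2/\delta)$. Suppose that the reference neuron and each input neuron have fired exactly once, with ages $u_0,u_1,\dots,u_n$. Put $x_i=1-(u_0-u_i)/\gamma$, truncated to $[0,1]$, and

$$\Lambda=b\bigl(u_0-2\gamma+\gamma F(x)\bigr).$$

For all other spike counts of these neurons put $\Lambda=0$. This is a firing rule that does not depend on the output neuron. With probability at least $1-\delta/2$ it produces exactly one spike, at most $\gamma\varepsilon/2$ after $2\gamma-\gamma F(x)$. Apply Theorem 2.1 with accuracy $\min(\gamma\varepsilon,\delta)/2$. ∎

Compared with Theorem 3.1 of [Maass, 1997], this removes the hidden layer, the assumption that response functions start linearly, and the restriction to a short window $\gamma$. It also shows that the advantage over sigmoidal nets, counted in units, is unbounded even for $n=1$. Indeed, standard sigmoidal nets with a fixed number of units have finite VC-dimension [Macintyre & Sontag, 1993], so they cannot approximate all continuous $F$.

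A second source of noise is jitter of the input spikes. It gives universality by a different mechanism, which works for every neuron and comes with an explicit bound on the number of synapses.

**Theorem 3.2** *Assume $h(t)=t$ on $[0,3\gamma]$. Let $F:[0,1]^n\to[0,1]$ be 1-Lipschitz for the maximum norm, and let $0<\varepsilon,\delta\le1/2$. There are sets $X_1,\dots,X_n\subseteq[0,1]$ of measure at most $\delta$ and a noise-free neuron with $(\varepsilon\delta)^{-O(n)}$ synapses whose output is within $\varepsilon$ of $F(x)$ whenever $x_i\notin X_i$ for all $i$. After scaling its weights and threshold, the same holds with probability arbitrarily close to 1 for any escape rate and any $B$.*

So if jitter gives each $x_i$ a density bounded by $K$, the exceptional inputs have probability at most $nK\delta$. No independence is required. The proof is in the Appendix.

## 4 Noisy Spiking Neurons have more Computational Power than Noise-Free Ones

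We consider a graded test for equality,

$$EQ(x_1,x_2)=1-|x_1-x_2|,$$

with exact input times in the coding of Section 3. The common scale of input and output matters here. With a much longer output window, even a noise-free neuron could go through a table of cases one by one. Other limitations of deterministic neurons are proved in [Ramaswamy & Banerjee, 2014].

**Theorem 4.1** *(a) No noise-free neuron computes $EQ$ on $[0,1]^2$ within an error $\varepsilon<1/8$.*

*(b) Let $r$ be essentially exponential and $\alpha=0$. There is a $\delta>0$ such that no neuron computes $EQ$ within $1/100$ with probability at least $1-\delta$ on every input.*

**Proof:** Take $\gamma=1$ and write $t=1+s$, so that a first spike at $s$ means output $1-s$. Before the first spike we have

$$P-\theta=g_0(s)+g_1(s+x_1)+g_2(s+x_2)$$

for certain continuous functions $g_i$.

(a) Suppose that the neuron computes $EQ$ within $\varepsilon<1/8$. On the inputs $(\frac14,\frac14)$ and $(\frac34,\frac34)$ it fires at some $s,s'\in[-\varepsilon,\varepsilon]$. Add the two inequalities $P-\theta\ge0$ and exchange their $g_2$-terms. It follows that $P\ge\theta$ holds at $s$ for the input $(\frac14,\frac34+s'-s)$, or at $s'$ for the input $(\frac34,\frac14+s-s')$. For that input the output is at least $1-\varepsilon$, whereas $EQ\le\frac12+2\varepsilon$. The error exceeds $\varepsilon$, a contradiction.

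(b) Put $\varepsilon=1/100$ and suppose that a suitable neuron exists for arbitrarily small $\delta$. Constants below may depend on $r$, but not on $\delta$ or on the neuron. For $a,b\in\{1,2,3\}$ let $s,v_1,v_2$ be independent and uniform on

$$|s|\le3\varepsilon,\qquad |v_1-a/4|\le4\varepsilon,\qquad |v_2-b/4|\le4\varepsilon.$$

Put $Y_a=g_0(s)+g_1(v_1)$ and $Z_b=g_2(v_2)$. We evaluate $\mathbf E\,r(Y_a+Z_b)$ by substituting $x_i=v_i-s$ and integrating first over $s$.

If $a\ne b$, all inputs that occur have $EQ\le\frac34+14\varepsilon$. A spike with $s\le3\varepsilon$ is then an error, so the hazard integrates over $|s|\le3\varepsilon$ to at most $-\log(1-\delta)$. If $a=b$, consider the inputs with $|x_i-a/4|\le\varepsilon$. For them the first spike has $|s|\le3\varepsilon$ with probability at least $1-\delta$, so the hazard integrates over this range to at least $\log(1/\delta)$. Hence, as $\delta\to0$,

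$$\mathbf E\,r(Y_a+Z_b)\to0\quad(a\neq b),\qquad \mathbf E\,r(Y_a+Z_a)\to\infty.\tag{2}$$

We show that (2) is impossible. After rescaling potentials we may assume $\beta=1$. Fix a large $u_0\ge1$. Let $D(u)=e^{-u}r(u)$ for $u\ge u_0$ and $D(u)=D(u_0)$ for $u<u_0$. Then $R(u)=e^uD(u)$ differs from $r$ by a bounded function.

Log-concavity implies that $D$ is non-decreasing. The bound $(\log D)'=O(1/u)$ gives $D(3u)\le CD(u)$ for all $u$. Consequently $D$ grows at most polynomially, and

$$D(u+u'+u'')\le C\bigl(D(u)+D(u')+D(u'')\bigr),\qquad D(u)\le 3C\,D(u-1).$$

Let $Y,Z$ be independent and bounded, and put $y=\log\mathbf Ee^Y$ and $z=\log\mathbf Ee^Z$. Since $\mathbf E[e^Z;\,Z\ge z-1]\ge(1-e^{-1})e^z$, we get the first of the following inequalities, and the second by symmetry:

$$\mathbf ER(Y+z)\le C'\,\mathbf ER(Y+Z),\qquad \mathbf ER(y+Z)\le C'\,\mathbf ER(Y+Z).\tag{3}$$

In the other direction, the identity $Y+Z=(Y+z)+(y+Z)-(y+z)$ gives

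$$\mathbf ER(Y+Z)\le C\bigl(\mathbf ER(Y+z)+\mathbf ER(y+Z)+e^{y+z}D(-y-z)\bigr).\tag{4}$$

The last term is bounded if $y+z\le0$, and is at most $\mathbf ER(Y+z)$ otherwise.

Define $y_a,z_b$ accordingly. Choose $a^*$ maximizing $y_a$, choose $b^*$ maximizing $z_b$, and choose $a\notin\{a^*,b^*\}$. By monotonicity of $R$,

$$\mathbf ER(Y_a+z_a)\le\mathbf ER(Y_a+z_{b^*}),\qquad \mathbf ER(y_a+Z_a)\le\mathbf ER(y_{a^*}+Z_a).$$

Both right-hand sides are bounded by (2) and (3). So (4) bounds $\mathbf ER(Y_a+Z_a)$, contradicting (2). ∎

Theorems 2.1, 3.1 and 4.1 together give a complete classification of log-concave escape rates.

**Theorem 4.2** *Let $r$ be log-concave and $B=0$. Then the following are equivalent:*

1. *A single neuron approximates every firing rule.*
2. *A single neuron approximates every continuous function in temporal coding, with arbitrarily high reliability on every input.*
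3. *$r$ is not essentially exponential.* ∎

This is a counterpart for single spiking neurons of the theorem of [Leshno et al., 1993], according to which nets with one hidden layer are universal exactly if their activation function is not a polynomial.

## 5 Conclusions

A linear filter followed by one fixed nonlinearity and stochastic firing is already a universal model for computations on spike trains in a finite time interval. Hence limits on what such a neuron can approximate, with a rectified linear or power-law escape rate, must come from constraints on its kernels. For the noise-free neuron and for the widely used exponential escape rate, the architecture itself imposes limits when input times are exact.

Theorems 2.1, 2.2 and 3.1 are existence theorems. They use very many synapses, large weights and finely tuned delays, and we do not claim that biological neurons work in this way. Theorem 3.2 bounds the number of synapses, but it also needs precise delays. It remains open how many synapses are necessary for exact inputs, and which escape rates outside our two admissible classes are universal.

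## Appendix

In Lemmas A.1 to A.3 the noise is admissible. The first lemma uses exponential tilting, as in the theory of large deviations, to turn the monotone function $r$ into a test for equality.

**Lemma A.1** *Let $Z\subset[0,\infty)\setminus\{1\}$ be finite. There is a sequence of triples $(\kappa,\lambda,\theta)$ with $\kappa\to\infty$ along which*

$$g(z,\alpha):=e^{-\kappa z}\,r(\lambda z-\theta+\alpha)$$

*tends to $1$ for $z=1$ and to $0$ for $z\in Z$, uniformly in $|\alpha|\le B$.*

**Proof:** Choose $\eta\in(0,1)$ with $|z-1|\ge2\eta$ on $Z$, and choose $u_0$ with $r(u_0)=1$. Let $\psi$ be the least concave majorant of $\log r$ on $[u_0,\infty)$. It is finite, strictly increasing and unbounded, and its slope decreases to some $\beta\ge0$. In the first admissible case $\beta=0$. In the second, $\psi=\log r$.

For large $m$ let $L_m=(1+\eta/2)^m$, and let $\sigma_m$ be the right derivative of $\psi$ at the point where $\psi=L_m$. Put $\rho_m=\log(\sigma_m/\sigma_{m+1})\ge0$. If $L_m\rho_m$ were bounded, we would have $\sum_{j\ge m}\rho_j=O(1/L_m)$. This would give $\beta>0$ and

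$$\psi'(u)=\beta+O(1/\psi(u))=\beta+O(1/u),$$

which is excluded in both cases. So we may let $m\to\infty$ along a subsequence with $L_m\rho_m\to\infty$.

Put $s=\sqrt{\sigma_m\sigma_{m+1}}$, so that $\beta\le\sigma_{m+1}<s<\sigma_m$. Let $v$ maximize $\log r(u)-su$ on $[u_0,\infty)$, and put $\kappa=\log r(v)$. The line $\ell(u)=\kappa+s(u-v)$ lies above $\psi$ and touches it at $v$. Therefore $L_m\le\kappa\le L_{m+1}$.

For $j\in\{m,m+1\}$, the tangent of $\psi$ at height $L_j$ and the inequality $\ell\ge\psi$ give $\psi(u)\le L_j+(\sigma_j/s)(\ell(u)-L_j)$. Equivalently,

$$\ell(u)-\psi(u)\ge(1-\sigma_j/s)\,(\ell(u)-L_j).$$

If $\ell(u)\ge(1+\eta)\kappa$, then $\ell(u)-L_{m+1}\ge\eta L_m/2$. If $\ell(u)\le(1-\eta)\kappa$, then $L_m-\ell(u)\ge\eta L_m/2$. Hence for all $u\ge u_0$ with $|\ell(u)-\kappa|\ge\eta\kappa$,

$$\ell(u)-\log r(u)\ \ge\ A_m:=(1-e^{-\rho_m/2})\,\eta L_m/2,\qquad\text{and } A_m\to\infty.\tag{5}$$

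Set $\lambda=\kappa/s$ and $\theta=\lambda-v-B$. For $u=\lambda z-\theta+\alpha$ we have

$$\ell(u)=\kappa z+s(B+\alpha)=\kappa z+o(1),$$

because $s\to0$ or $B=0$. There are three cases.

- If $z=1$, then $u\ge v$, so $1\le g(1,\alpha)\le e^{o(1)}$.
- Let $0<z\in Z$. If $u\ge u_0$, then (5) gives $g(z,\alpha)\le e^{o(1)-A_m}$. If $u<u_0$, then $g(z,\alpha)\le e^{-\kappa z}$.
- For $z=0$ it suffices to show $\theta\to\infty$. By (5), $\ell(u_0)\ge\min(A_m,(1-\eta)\kappa)\to\infty$. Since $\ell(-\theta-B)=0$ and $s$ is bounded, the claim follows. ∎

**Lemma A.2** *Let $\Lambda$ be a nonnegative function on the subsets of $\{1,\dots,N\}$ with $\Lambda(\emptyset)=0$, and let $\zeta>0$. There are a number $\theta$ and independent random variables $Y_1,\dots,Y_N$, each with finitely many values, such that for all $S$ and all constants $|\alpha|\le B$,*

$$\Bigl|\mathbf E\,r\Bigl(\sum_{j\in S}Y_j-\theta+\alpha\Bigr)-\Lambda(S)\Bigr|\le\zeta.$$

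**Proof:** For every nonempty set $T$ we choose numbers $y_{j,T}>0$, $j\in T$, with sum $1$. A *selection* for a nonempty set $S$ assigns to each $j\in S$ a set $T_j\ni j$. Its *value* is $z=\sum_{j\in S}y_{j,T_j}$. The *pure* selection, in which all $T_j=S$, has value $1$.

We claim that for a generic choice of the $y_{j,T}$ no other selection has value $1$. If some $T$ is selected by some but not all of its elements, then $z$ is a non-constant affine function on the product of the simplices. So generically $z\ne1$. Otherwise the selected sets partition $S$, and $z$ is the number of parts. This number is $1$ only for the pure selection.

Fix such a choice. Let $Z$ consist of $0$ and the values of all non-pure selections, and take $(\kappa,\lambda,\theta)$ from Lemma A.1. Put $c_T=\Lambda(T)^{1/|T|}$. Let $Y_j$ select $T\ni j$ with probability $c_Te^{-\kappa y_{j,T}}$, and then take the value $\lambda y_{j,T}$. For large $\kappa$ these probabilities sum to less than $1$. With the remaining probability let $Y_j=-W$.

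As $W\to\infty$, the expectation for a nonempty $S$ tends to

$$\sum_{\text{selections}}\Bigl(\prod_{j\in S}c_{T_j}\Bigr)\,g(z,\alpha).$$

The coefficients do not depend on $(\kappa,\lambda,\theta)$, and the pure selection has coefficient $\Lambda(S)$. By Lemma A.1 the sum tends to $\Lambda(S)$. For $S=\emptyset$ the expectation is $g(0,\alpha)$, which tends to $0$. All limits are uniform in $\alpha$. Choose first the triple and then $W$. ∎

**Lemma A.3** *For every firing rule $\Lambda$ and every $\zeta>0$ there is a neuron, with synapses only from the neurons on which $\Lambda$ depends, such that*

$$\Bigl|\int_I r\bigl(P(t)-\theta+\alpha(t)\bigr)\,dt-\int_I\Lambda(a(t))\,dt\Bigr|\le\zeta$$

*for all spike trains of the $n+k$ neurons, all intervals $I\subseteq[0,H]$, and all perturbations $\alpha$.*

**Proof:** Since $r$ is monotone, it suffices to treat the constants $\alpha=\pm B$. We ignore the neurons on which $\Lambda$ does not depend, and put $\zeta'=\zeta/(4H)$.

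*Binning.* Partition $[0,H]$ into bins of length less than $\tau$. A *cell* is a pair of a neuron and a bin. A history has at most one spike in each cell, and so occupies a set $S$ of cells. By uniform continuity we can make the bins so short that $\Lambda$ varies by at most $\zeta'$ among histories with the same $S$. Let $\Lambda(S)$ be one of these values, or $0$ if no history occupies $S$. Apply Lemma A.2 with accuracy $\zeta'$.

*Oscillating kernels.* For each cell $j$ take a step function $G_j$ on $\mathbf R/\mathbf Z$ that has the law of $Y_j$ under Lebesgue measure. Take numbers $\xi_j$ that are linearly independent over $\mathbf Q$. If $j$ is a cell of neuron $i$ and the age $u>0$ lies in its bin, put $f_i(u)=G_j(\omega\xi_ju)$.

For any spike trains, $[0,H]$ splits into intervals inside which no spike occurs or changes its bin. Their number is bounded independently of the spike trains and of $\omega$. On each of them

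$$P(t)=\sum_{j\in S}G_j(\omega\xi_jt+\varphi_j)$$

with a fixed set $S$ and fixed phases $\varphi_j$. For every Riemann integrable function $\Phi$ on the torus,

$$\int_I\Phi(\omega\xi t+\varphi)\,dt-|I|\int\Phi\ \longrightarrow\ 0\qquad(\omega\to\infty),$$

uniformly in $\varphi$ and in $I\subseteq[0,H]$. This is Weyl's theorem: for characters it follows by direct integration, and in general by enclosing $\Phi$ between trigonometric polynomials. Hence for large $\omega$ these kernels satisfy the assertion with error at most $3\zeta/4$. Fix such an $\omega$.

*Realization by synapses.* Change each $f_i$ on a set of small measure so that it becomes continuous and vanishes at $0$, without increasing $\sup|f_i|$. The number of spikes and the hazard are bounded, so the integrals change arbitrarily little. Since $r$ is continuous, a sufficiently good uniform approximation of the new kernels is harmless as well.

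It remains to show that the translates $h(\cdot-d)$, $d\ge0$, span a dense subspace of $\{f\in C[0,H]:f(0)=0\}$. Let a signed measure $\mu$ on $(0,H]$ annihilate them, and let $\nu$ be its image under $u\mapsto H-u$. Then $h*\nu=0$ on $(-\infty,H]$, and this remains true if $h$ is cut off beyond $H$. Titchmarsh's convolution theorem [Hörmander, 1983, Theorem 4.3.3] states that for nonzero compactly supported distributions on $\mathbf R$, the left endpoints of the supports add under convolution. The support of $h$ begins at $0$, so $\nu$ vanishes on $[0,H)$. Thus $\mu=0$, and the Hahn–Banach theorem gives density. ∎

**Proof of Theorem 2.1:** Let $\mathcal N_q$ consist of the $k$ neurons given by Lemma A.3 for $\zeta=1/q$. We generate all processes from the same independent exponential variables $E_{p,v}$ of mean $1$. After the $p$-th output spike (or from time $0$, if $p=0$), each output neuron $v$ integrates its hazard. The next spike is emitted by the first neuron whose integral reaches $E_{p,v}$.

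Suppose that no $\mathcal N_q$ has the required property under this coupling. For each $q$ choose an input $x^q$ and perturbations for which it fails. By compactness we may pass to a subsequence with $x^q\to x$. We show that almost surely both the output of $\mathcal N_q$ on $x^q$ and the output of the rules on $x^q$ converge to the output of the rules on $x$. This is a contradiction.

Consider either of the two sequences, and assume that its first $p$ output spikes converge and eventually come from the correct neurons. Form the histories from the inputs and these $p$ spikes. They converge at all but finitely many $t$, and the ends of the refractory periods converge too. By dominated convergence and Lemma A.3, the integrated hazards for the next spike converge uniformly to the corresponding functions $C_v$ of the limit process.

The $C_v$ are continuous, non-decreasing and independent of the $E_{p,v}$. Almost surely $E_{p,v}$ differs from $C_v(H)$ and from the countably many values at which $C_v$ is constant on an interval. Almost surely, moreover, no two neurons reach their levels at the same time. So the next spike converges and eventually comes from the correct neuron, or else it is absent both in the limit and for all large $q$. There are at most $k(H/\tau+1)$ output spikes, so induction on $p$ completes the proof. ∎

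**Proof of Theorem 2.2:** Add a constant $\zeta>0$ to all escape rates of $\mathcal N$. This changes the law of its spike trains by at most $|\mathcal N|H\zeta$ in total variation.

The joint density of the non-input spike trains on $[0,t)$ is the product of the hazards at their spikes, times $\exp(-\text{total integrated hazard})$. It is now positive, and it is continuous in $t$ and in all spike times. Given only the past of the inputs and outputs, the hazard of an output neuron $v$ is the conditional mean of its actual hazard, and these conditional hazards determine the law of the outputs [Brémaud, 1981].

This conditional mean is a quotient of two integrals over the hidden spike trains in $[0,t)$. Both are continuous in $t$ and in the visible spike times, and the denominator is positive. We therefore obtain a continuous function on the closed set of histories in which the reference neuron has exactly one spike, no spike is older than that one, and all spikes of $v$ have age at least $\tau$. Extend it to a firing rule by Tietze's theorem and apply Theorem 2.1. ∎

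**Proof of Theorem 3.2:** The kernels will be combs of pulses. Matching combs coincide for every shift, whereas non-matching combs coincide only for few shifts. Sets in which one additive combination is full while others are small go back to [Haight, 1973]. We use a simple construction with prescribed zero digits.

Take $\gamma=1$. The spike times are $t_0=0$ and $t_i=1-x_i$, and the desired firing time is $G(x)=2-F(x)$. Put

$$m=\lceil4/\varepsilon\rceil,\quad w=1/m,\quad d=\lceil32\ln(9m^2/\delta)\rceil,\quad p=\frac{w}{2n+4},\quad \Delta=p\,4^{-nd}.$$

Divide $[0,3)$ into $3m$ bins of length $w$, and into *slots* of length $\Delta$. The *digits* of a number $u$ are the last $nd$ digits of $\lfloor u/\Delta\rfloor$ in base 4. We group them into $n$ blocks of $d$ positions.

Assign to each bin $k$ a set $Q_k\subseteq\{1,\dots,d\}$ such that $|Q_k\setminus Q_{k'}|\ge d/8$ whenever $k\ne k'$. Random sets work, since by Hoeffding's inequality each ordered pair fails with probability at most $e^{-d/32}$. Call a tuple $(k_0,\dots,k_n)$ *due* if it lists the bins of $t-t_0,\dots,t-t_n$ for some input $x$ and some $t\in[G(x),G(x)+w]$.

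Each kernel $f_i$ consists of trapezoids of height 1 with ramps of width $\Delta/(4n+4)$, one on each of its *active* slots. These are defined as follows.

- For $i\ge1$, a slot in bin $k$ is active if its digits in block $i$ vanish at all positions in $Q_k$.
- For $i=0$, a slot in bin $k_0$ is active if there is a due tuple $(k_0,\dots,k_n)$ such that, for every $j\ge1$, its digits in block $j$ vanish at all positions outside $Q_{k_j}$.

The threshold is $n+\frac12$, so firing requires all $n+1$ kernels to be positive. Each trapezoid takes four synapses. The total is at most $12(n+1)/\Delta=(\varepsilon\delta)^{-O(n)}$.

*The neuron fires by time $G(x)+w$.* Inside $[G(x),G(x)+w]$ each age changes its bin at most once. Hence there is an open subinterval $I$ of length $2p$ on which the tuple of bins is constant and due. For this tuple, every digit position is required to vanish for exactly one of the $n+1$ ages.

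Choose an open interval $J\subset(0,\Delta)$ of length $\Delta/(n+1)$ that contains no $t_i\bmod\Delta$. For integers $j$ and $t\in j\Delta+J$ we have $\lfloor(t-t_i)/\Delta\rfloor=j-c_i$, with integers $c_i$ that do not depend on $j$ or $t$. Choose the digits of $j$ from the least significant upwards, each time making the current digit of the relevant $j-c_i$ zero. This determines $j$ modulo $4^{nd}$, and $I$ contains a whole slot of this residue. On the middle half of the corresponding interval $j\Delta+J$, all kernels equal 1.

*The neuron does not fire at a wrong time.* Let $X_i$ be the set of $x_i$ such that, for some $k\ne k'$, all digits of $t_i$ at the positions $Q_{k'}\setminus Q_k$ of block $i$ belong to $\{0,3\}$. Its measure is at most $9m^22^{-d/8}\le\delta$.

Suppose that $x_i\notin X_i$ for all $i$ and that all kernels are positive at time $t$. Let $(k_0,\dots,k_n)$ be a due tuple that makes the slot of $t$ active, and let $k_i'$ be the bin of $t-t_i$. If $k_i'\ne k_i$, then both $t$ and $t-t_i$ have digit 0 at the positions $Q_{k_i'}\setminus Q_{k_i}$ of block $i$. Their difference $t_i$ has digit 0 or 3 at each of these positions, depending on the borrow. This contradicts $x_i\notin X_i$.

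So the actual tuple of bins is due. Let $(x',t')$ witness this. Then $|t-t'|\le w$ and $\|x-x'\|_\infty\le2w$, whence $|t-G(x)|\le4w\le\varepsilon$.

Finally consider a noisy neuron, and multiply all weights and the threshold by $\lambda$. The hazard is at most $r(B-\lambda/2)$ whenever some kernel vanishes. It is at least $r(\lambda/2-B)$ during the coincidence found above, which lasts for time $\Delta/(2n+2)$. As $\lambda\to\infty$, the probability of an incorrect first spike therefore tends to 0, uniformly over these inputs. ∎
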